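# DISCRIMINATION OF OVERLAPPING CLASSES BY THE LARGEST SUBCLASS: MORE PERMUTATIONS CAN BE WORSE

Claude

*Autonomous unpublished manuscript*

**Abstract**—The asymptotic error is analysed for the classifier that gives a point the label of the largest subclass whose hyper-rectangle contains it. The subclasses are constructed from $N$ samples of overlapping classes in dimension $d\ge2$, by the randomized subclass method with $N(\ln N)^\gamma$ permutations. The outcome is governed by $g=\min\{\gamma,d-1\}$. For $0<g\le1$, the error tends to the Bayes error $R^*$. For $1<g\le2$, the limiting excess is at most $2\sqrt{d(1-1/g)R^*}$, and this constant is best possible. For $g>2$, the error can be arbitrarily close to one while $R^*$ is arbitrarily close to zero. Thus, the family of all subclasses guarantees consistency only in dimension two, whereas $N\ln N$ permutations guarantee it in every dimension $d\ge2$.

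Subclass method · Randomized algorithm · Discrimination · Hyper-rectangles · Bayes error · Overfitting

## 1. INTRODUCTION

A basic question about any classifier is whether it is *consistent*, that is, whether its error tends to the Bayes error as the training set grows. The subclass method of Kudo and Shimbo [1] describes a class by the maximal sets of its samples whose hyper-rectangles exclude all other classes. Kudo, Yanagi and Shimbo [2] generate these sets from $s$ random permutations and discriminate by the largest hyper-rectangle containing the unknown sample. Their analysis measures how well the output approximates the family of all subclasses, which they regard as the optimal solution. When classes overlap, however, exclusiveness forces the hyper-rectangles to fit the noise. Two questions then arise: (1) does the optimal solution give a consistent classifier, and (2) does the classifier improve when $s$ is increased?

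Error bounds for classifiers made of hyper-rectangles were given by Anthony and Ratsaby [3], but these two questions do not seem to have been studied. Among other rules that fit every training label, the nearest neighbour rule is inconsistent [4], while suitable singular weights give consistency [5, 6]. The closest results concern the samples that span an empty hyper-rectangle with a given point. Their number has order $(\ln N)^{d-1}$ [7, 8], and Biau and Devroye [8] showed that averaging their responses is consistent for $d\ge2$. Arnould, Boyer and Scornet [9] proved consistency of interpolating median forests. Those consistent rules take averages. The subclass classifier takes a maximum, so a small minority of long, thin hyper-rectangles can determine its decision.

This paper determines the asymptotic size of the largest subclass found at a point, and shows that both answers are negative in general. As $s$ increases, the worst-case behaviour passes through three regimes, which correspond to benign, tempered and catastrophic overfitting in the terminology of Mallinar *et al.* [10]. Even for the two normal distributions used in the experiments of reference (2), the optimal solution is inconsistent when $d\ge3$, while the randomized method with $N\ln N$ permutations is consistent.

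## 2. SUBCLASS CLASSIFIERS

Let $U=(0,1)^d$, where $d\ge2$ is fixed. A *box* is a closed axis-parallel hyper-rectangle in $U$. We write $v(B)$ for the volume of $B$ and $\mathrm{Rect}(X)$ for the smallest box containing $X$.

There are finitely many classes, at least two, and $N$ independent labelled samples. Let $f_c$ be the density of class $c$ multiplied by its prior probability. Put
$$f=\sum_c f_c,\qquad f^*=\max_c f_c,\qquad \eta_c=f_c/f .$$
The measures with densities $f_c$ and $f$ are denoted by $\mu_c$ and $\mu$. Let $\Delta(\mathbf u)$ be the distance from $\mathbf u$ to the boundary of $U$. The following is assumed throughout.

**Assumption.** There is a constant $b$ such that $0<f_c\le f\le b$ on $U$, and
$$1/b\le f_c(\mathbf u')/f_c(\mathbf u)\le b\quad\text{whenever }\|\mathbf u'-\mathbf u\|_\infty\le\Delta(\mathbf u)/2. \tag{1}$$

All measurable densities bounded above and away from zero satisfy this. So do nondegenerate normal densities on $\mathbf R^d$, after an increasing change of each coordinate, which preserves subclasses. Indeed, let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $u_i=\Phi(z_i)$ and $z_i=x_i/\sigma$, where $\sigma^2$ exceeds all covariance eigenvalues. Then $\ln f_c$ is a strictly concave quadratic polynomial in $\mathbf z$. It is bounded above, and its gradient in $\mathbf u$ is $O((1+t)/\varphi(t))=O(1/\Delta(\mathbf u))$, where $t=\|\mathbf z\|_\infty$.

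By (1), each $f_c$ is bounded away from zero on compact subsets of $U$. If $\mathbf u\in B$, the box $(B+\mathbf u)/2\subseteq B$ has distance at least $\Delta(\mathbf u)/2$ from the boundary. Hence, for each compact $K\subset U$, there is $a>0$ such that
$$a\,v(B)\le\mu_c(B)\le\mu(B)\le b\,v(B) \tag{2}$$
for all $c$ and all boxes $B$ meeting $K$.

Let $S_c$ be the set of samples of class $c$. A set $X\subseteq S_c$ is *exclusive* if $\mathrm{Rect}(X)$ contains no sample of another class. The maximal exclusive sets are the *subclasses*, and $\Omega_c$ is their family. Every subclass satisfies $X=S_c\cap\mathrm{Rect}(X)$.

The *basic procedure* of reference (2) scans $S_c$ in a uniformly random order and accepts each sample that keeps the accepted set exclusive. Its output is a subclass. Let $\Theta_c$ be the set of outputs of $s$ independent runs. The termination test in reference (2) can succeed only after all subclasses have been found, so it does not affect $\Theta_c$.

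**Definition.** Put
$$T_c(\mathbf x)=\max\{|X|:X\in\Theta_c,\ \mathbf x\in\mathrm{Rect}(X)\},$$
with $\max\emptyset=0$. The *subclass classifier* assigns $\mathbf x$ to a class maximizing $T_c(\mathbf x)$. If all these values are zero, it uses the nearest box. The *complete classifier* uses $\Omega_c$ in place of $\Theta_c$.

Here "largest" refers to the number of samples, the measure of importance in reference (2). All subclasses found are retained. The character recognition experiment of that paper first reduced them to a small covering family, and we do not analyse that step.

Let $R_N$ be the error probability, averaged over samples and permutations. The Bayes error is $R^*=\int(f-f^*)$. We take
$$s=N(\ln N)^{\gamma+o(1)}\quad(\gamma>0),\qquad g=\min\{\gamma,d-1\}.$$
For faster growth of $s$, and for the complete classifier, we put $g=d-1$.

## 3. BEHAVIOUR OF THE RANDOMIZED ALGORITHM

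In this section, we estimate the probability $P(X)$ that one run outputs $X$. Fix a class $c$. For $\mathbf u\in S_c$, let $\Gamma(\mathbf u)$ be the set of other samples $\mathbf p\in S_c$ for which $\{\mathbf u,\mathbf p\}$ is exclusive. Define $\Gamma(\mathbf u,\mathbf u')$ in the same way, using $\{\mathbf u,\mathbf u',\mathbf p\}$.

**Proposition 1.** (a) If $X$ is a subclass with $|X|\ge2$, then
$$P(X)\le\frac{|X|}{|S_c|}\sum_{\mathbf u\in X}\frac1{|\Gamma(\mathbf u)|}.$$
(b) Let $\mathbf u,\mathbf u'$ be distinct elements of an exclusive set $Z$. The probability that a run starts with $\mathbf u$ and outputs a superset of $Z$ is at least
$$\frac1{|S_c|\,|\Gamma(\mathbf u)|\,(1+|\Gamma(\mathbf u,\mathbf u')|)^{2d}}.$$

*Proof.* The first accepted sample $\mathbf u$ is uniform on $S_c$, and the second is uniform on $\Gamma(\mathbf u)$. Both belong to the output, which gives (a).

For (b), choose $Y\subseteq Z\setminus\{\mathbf u,\mathbf u'\}$ with $|Y|\le2d$ such that $Y\cup\{\mathbf u,\mathbf u'\}$ spans $\mathrm{Rect}(Z)$. Given that $\mathbf u,\mathbf u'$ are accepted first, the order on $\Gamma(\mathbf u,\mathbf u')$ is still uniform. The elements of $Y$ come first in it with probability at least $(1+|\Gamma(\mathbf u,\mathbf u')|)^{-2d}$. They are then all accepted, and the output contains $Z$ by maximality. □

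From now on, put
$$\ell=\ln N,\qquad\Lambda=(\ln\ell)^2,\qquad M_q=\lceil\ell/(2q\Lambda)\rceil^{q-1}=\ell^{q-1-o(1)} .$$
We take $N$ sufficiently large, and $\kappa$ denotes positive constants independent of $N$. A quantity is *negligible* if it is $O(\ell^{-A})$ for every $A$. For example, $\ell^{O(1)}e^{-\kappa\Lambda}$ is negligible.

The next lemma supplies many almost independent boxes through one point.

**Lemma 1.** (a) Let $2\le q\le d$ and $0<V\le e^\Lambda/N$. There are $M_q$ vectors $\mathbf h\in(0,N^{-1/(3d)}]^q$ with $\prod_i h_i=V$ such that any two of them satisfy $\prod_i\min\{h_i,h_i'\}\le e^{-\Lambda}V$.

(b) Let $B_1,\dots,B_M$ be boxes with $M\le\ell^d$, $N\mu(B_i)\le\ell$ and $N\mu(B_i\cap B_{i'})\le\ell e^{-\Lambda}$ for $i\ne i'$. The training set can be coupled with independent labelled Poisson processes on these boxes, with class intensities $Nf_c$, so that the following fails with negligible probability: the samples in each box are exactly the points of its process, and no sample lies in two boxes.

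*Proof.* For (a), take $h_i=V^{1/q}e^{\Lambda t_i}$. Here $t_1,\dots,t_{q-1}$ are integers in $[0,\ell/(2q\Lambda))$, and $t_q=-\sum_{i<q}t_i$. Then $h_i\le e^{\Lambda/q}N^{-1/(2q)}\le N^{-1/(3d)}$. Two distinct vectors satisfy $t_i'\le t_i-1$ for some $i$, which gives the overlap bound.

For (b), let $D=\bigcup_i B_i$. The total variation distance between the binomial law with parameters $N,p$ and the Poisson law with mean $Np$ is at most $Np^2$ [11]. Since $N\mu(D)^2$ is negligible, we may replace the samples in $D$ by a Poisson process. For each $i$, retain this process on the part of $B_i$ belonging to no other box, and use a fresh independent process on the rest of $B_i$. The resulting $M$ processes are independent. The expected number of old or fresh points in overlaps is at most $2M^2\ell e^{-\Lambda}$, which is negligible. □

Put
$$H(\mathbf u)=\{\mathbf p\in U:v(\mathrm{Rect}\{\mathbf u,\mathbf p\})<\Lambda/N\}.$$

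**Lemma 2.** Fix a compact $K\subset U$ and $\mathbf x\in K$. With probability tending to one:

(a) every box containing $\mathbf x$ with volume at least $\Lambda/N$ contains samples of all classes;

(b) $|\Gamma(\mathbf u)|\le\Lambda^2\ell^{d-1}$ for every $\mathbf u\in S_c\cap H(\mathbf x)\cap K$;

(c) $\max\{1,|\Gamma(\mathbf u)|\}\ge\eta_c(\mathbf u)M_d/\Lambda$ for every $\mathbf u\in S_c\cap H(\mathbf x)$.

*Proof.* For $0<t<1$, the set $\{\mathbf y\in[0,1]^d:\prod_i y_i<t\}$ has volume $t\sum_{i=0}^{d-1}\ln^i(1/t)/i!$. Thus, $H(\mathbf u)$ has volume $O(\Lambda\ell^{d-1}/N)$, uniformly in $\mathbf u$. In particular, the expected number of samples in $H(\mathbf x)$ is $\ell^{O(1)}$. For (b) and (c), it therefore suffices to condition on one sample being at $\mathbf u$ and to show that failure is negligible, uniformly in $\mathbf u$. The remaining $N-1$ samples are independent, and the proof of Lemma 1(b) applies to them with intensities $(N-1)f_c$.

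Let $\mathbf u\in K$. A box containing $\mathbf u$ with volume at least $\Lambda/N$ contains a box with vertex $\mathbf u$, with sides that are powers of $1/2$, and with volume between $4^{-d}\Lambda/(2N)$ and $4^{-d}\Lambda/N$. There are $O(\ell^{d-1})$ boxes of the latter kind. By (2), each misses a given class with probability at most $e^{-\kappa\Lambda}$. Taking $\mathbf u=\mathbf x$ proves (a). It also follows that $\Gamma(\mathbf u)\subseteq H(\mathbf u)$, except with negligible probability. The Chernoff bound for the number of samples in $H(\mathbf u)$ now gives (b).

For (c), we first discard two sets. The expected number of samples in $H(\mathbf x)$ with $f(\mathbf u)<e^{-\Lambda}$ is negligible. If $\Delta(\mathbf u)<e^{-\Lambda}$, one coordinate of $\mathbf u$ lies in a set of length $2e^{-\Lambda}$ and differs from that of $\mathbf x$ by at least $\Delta(\mathbf x)/2$. By the volume formula in the other coordinates, these points of $H(\mathbf x)$ have volume $O(e^{-\Lambda}\Lambda\ell^{d-2}/N)$. They can also be discarded.

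For the remaining $\mathbf u$, apply Lemma 1(a) with $q=d$ and $V=1/(Nf(\mathbf u))$, and form the boxes $B=\prod_i[u_i,u_i+h_i]$. Their sides are shorter than $\Delta(\mathbf u)/2$. By (1),
$$N\mu(B)\le b,\qquad N\mu_c(B)\ge\eta_c(\mathbf u)/b,\qquad N\mu(B\cap B')\le be^{-\Lambda}.$$
In the coupling of Lemma 1(b), each process independently consists of a single point of class $c$ with probability at least $\kappa\eta_c(\mathbf u)$. Such points are distinct elements of $\Gamma(\mathbf u)$. If $\eta_c(\mathbf u)M_d\le\Lambda$, assertion (c) is trivial. Otherwise, the Chernoff bound gives at least $\kappa\eta_c(\mathbf u)M_d/2$ such points, except with negligible probability. □

## 4. PERFORMANCE OF THE CLASSIFIER

In this section, we first determine $T_c(\mathbf x)$ and then evaluate the error.

### 4.1. *Sizes of the largest subclasses*

A *$j$-section through $\mathbf x$* is obtained by choosing a set $J$ of $j$ coordinates and a box $Q_J\subset(0,1)^J$ with $\mathbf x_J$ in its interior:
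$$Q=\{\mathbf u:\mathbf u_J\in Q_J,\ u_i=x_i\text{ for }i\notin J\}.$$
Integrals over $Q$ are $j$-dimensional, and for $j=0$ they mean evaluation at $\mathbf x$. Define
$$\eta_{c,j}(\mathbf x)=\sup_Q\frac{\int_Qf_c}{\int_Qf},\qquad
\tau_c(\mathbf x)=\max_{0\le j<g}\frac{g-j}{\ln(1/\eta_{c,j}(\mathbf x))}, \tag{3}$$
where $Q$ ranges over the $j$-sections through $\mathbf x$. Thus, $\eta_{c,0}=\eta_c$. The argument for (2) gives $0<\eta_{c,j}(\mathbf x)<1$. Allowing $\mathbf x_J$ on the boundary of a nondegenerate $Q_J$ does not change the supremum.

We call $\mathbf x$ *regular* if, for every class and every proper subset $J$ of the coordinates,
$$\frac{\mu_c(Q_J\times B')}{v(B')}\longrightarrow\int_{Q_J}f_c(\mathbf y,\mathbf x_{J^c})\,d\mathbf y \tag{4}$$
uniformly in $Q_J$, as the diameter of a nondegenerate box $B'\ni\mathbf x_{J^c}$ tends to zero.

Almost every point is regular. Indeed, the strong differentiation theorem [12] states that, at almost every point, the averages of a bounded measurable function over boxes containing that point converge to its value as their diameters tend to zero. This gives (4) for all $Q_J$ with rational endpoints. Both sides are uniformly Lipschitz in those endpoints, so the convergence is uniform over all $Q_J$.

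To count large subclasses, we use the weight $W(X)=\sum_{\mathbf u\in X}1/\eta_c(\mathbf u)$.

**Lemma 3.** Let $\mathbf x$ be regular, and let $1<z_j<1/\eta_{c,j}(\mathbf x)$ for $0\le j\le d-2$. There are $z_{d-1}>1$ and a division of the boxes containing $\mathbf x$ into types $0,\dots,d-1$ such that
$$\mathrm E\sum_X W(X)z_j^{|X|}=O(\ell^{d-1-j}),$$
where the sum is over $X\in\Omega_c$ whose box contains $\mathbf x$ and has type $j$.

*Proof.* Choose $\theta_j\in(\eta_{c,j}(\mathbf x),1/z_j)$ for $j\le d-2$. Starting with $\rho_0=1$, choose $\rho_1\ge\dots\ge\rho_{d-1}>0$ successively so that
$$\mu_c(B)\le\theta_j\mu(B) \tag{5}$$
whenever $B\ni\mathbf x$ has $j$ sides of length at least $\rho_j$ and all other sides shorter than $\rho_{j+1}$. This is possible by (4), since the left side of (4) is at least $a\rho_j^j$ for these boxes.

Sort the sides of $B$ as $h_1\ge\dots\ge h_d$. Its type is the least $j\le d-2$ with $h_{j+1}<\rho_{j+1}$, or $d-1$ if there is none. A box of type $j$ has $j$ sides of length at least $\rho_j$ and satisfies (5). For $j=d-1$, this holds with $\theta_{d-1}=1-a/b$, by (2) applied to another class. Choose $z_{d-1}\in(1,1/\theta_{d-1})$.

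Consider a subclass $X$ and an element $\mathbf u\in X$. Some sequence of $r\le2d+1$ distinct elements of $X$, beginning with $\mathbf u$, spans $B=\mathrm{Rect}(X)$. This sequence determines $(X,\mathbf u)$, and there are at most $N^r$ choices of its sample indices.

Fix the indices and condition on the positions of these $r$ samples, but not on their labels. The first has label $c$ with probability $\eta_c(\mathbf u)$, which cancels its weight. Each of the other $N-r$ samples contributes a factor $1$ if it is outside $B$, a factor $z_j$ if it is inside with label $c$, and a factor $0$ otherwise. By (2) and (5), the conditional contribution is at most
$$z_j^r\bigl(1-\mu(B)+z_j\mu_c(B)\bigr)^{N-r}\le z_j^re^{-\kappa Nv(B)}.$$

Almost surely, the spanned boxes containing $\mathbf x$ are nondegenerate. Group them by the integers $m_i\ge0$ for which the $i$th side lies in $(2^{-m_i-1},2^{-m_i}]$, and put $m=\sum_i m_i$. In one group, $v(B)\ge2^{-m-d}$, and all $r$ samples lie in a fixed set of measure at most $b2^{d-m}$. For type $j$, at least $j$ of the $m_i$ are bounded, so there are $O((m+1)^{d-1-j})$ groups with sum $m$. The expectation is therefore at most a constant times
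$$\sum_{r=1}^{2d+1}\sum_{m\ge0}(m+1)^{d-1-j}(N2^{-m})^re^{-\kappa N2^{-m}}=O(\ell^{d-1-j}).\qquad\square$$

We can now prove a law of the same kind as the Erdős–Rényi law for longest runs [13]. The role of the number of trials is played by $\ell^{g-j}$, for boxes with $j$ long sides.

**Theorem 1.** At every regular point $\mathbf x$, and for every class $c$,
$$\frac{T_c(\mathbf x)}{\ln\ln N}\longrightarrow\tau_c(\mathbf x)\quad\text{in probability}.$$

*Proof. Upper bound.* Fix $t>\tau_c(\mathbf x)$ and put $k=\lceil t\ln\ell\rceil$. Choose the numbers in Lemma 3 so that $t\ln z_j>g-j$ for all $j$. This is possible by (3) when $j<g$, and is automatic otherwise.

Let $\mathcal F$ consist of the subclasses $X\in\Omega_c$ with $\mathbf x\in\mathrm{Rect}(X)$ and $|X|\ge k$. Put $G=\sum_{X\in\mathcal F}|X|W(X)$. Since $yz_j^{-y}$ decreases for large $y$, Lemma 3 gives a constant $\delta>0$ with
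$$\mathrm EG\le\sum_{j=0}^{d-1}kz_j^{-k}\,O(\ell^{d-1-j})\le\ell^{d-1-g-\delta}.$$
If $g=d-1$, then $\mathcal F$ is empty with probability tending to one.

Otherwise, $s=N\ell^{g+o(1)}$. With probability tending to one, $|S_c|\ge\kappa N$ and the conclusions of Lemma 2 hold. Then every $X\in\mathcal F$ lies in $H(\mathbf x)$, and $\Gamma(\mathbf u)\neq\emptyset$ for $\mathbf u\in X$. Proposition 1(a) and Lemma 2(c) give $\sum_{X\in\mathcal F}P(X)\le\Lambda G/(\kappa NM_d)$. Hence,
$$\Pr\{T_c(\mathbf x)\ge k\}\le o(1)+\frac{s\Lambda\,\mathrm EG}{\kappa NM_d}\le o(1)+\ell^{-\delta+o(1)}\to0.$$

*Lower bound.* Fix $0<t<\tau_c(\mathbf x)$ and again put $k=\lceil t\ln\ell\rceil$. By (3), there are $j<g$ and a $j$-section $Q$ such that, with $F=\int_Qf$ and $\theta=F^{-1}\int_Qf_c$,
$$\delta=g-j-t\ln(1/\theta)>0.$$
Apply Lemma 1(a) with $q=d-j\ge2$ and $V=k/(NF)$, and form the $M_q$ boxes
$$B=Q_J\times\prod_{i\notin J}[x_i-h_i/2,\ x_i+h_i/2].$$
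They lie in a fixed compact set $K$, and $2^d/N\le v(B)<\Lambda/N$. By (4), uniformly over these boxes,
$$N\mu(B)=(1+o(1))k,\qquad N\mu_c(B)=(\theta+o(1))k.$$
Their overlaps satisfy $N\mu(B\cap B')=O(ke^{-\Lambda})$, so Lemma 1(b) applies.

Put $B^*=(B+\mathbf x)/2$. Call $B$ *good* if it contains exactly $k$ samples, all of class $c$, and two of them, $\mathbf u_B$ and $\mathbf u_B'$, span a box containing $B^*$. The last condition holds if two opposite corner boxes between $B^*$ and $B$ each contain a sample. Each corner box carries a fraction of $\mu_c(B)$ that is bounded away from zero, because $f_c$ is bounded above and below on $K$. In the Poisson model, $B$ is therefore good with probability
$$(1-o(1))\,e^{-N\mu(B)}\frac{(N\mu_c(B))^k}{k!}=\theta^ke^{o(k)},$$
by Stirling's formula. By independence and Chebyshev's inequality, with probability tending to one the number of good boxes is at least
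$$\tfrac12M_q\theta^ke^{o(k)}=\ell^{d-1-g+\delta+o(1)}. \tag{6}$$

Let $\widehat B$ be the hyper-rectangle centred at $\mathbf x$ whose sides are $\Lambda$ times those of $B$. Its expected number of samples is at most $b\Lambda^{d+1}$. By the Chernoff bound, every $\widehat B$ contains at most $\Lambda^{d+2}$ samples, except with negligible probability.

Now fix a training set for which this bound, (6) and Lemma 2 hold, and no sample lies in two of the boxes $B$. Let $B$ be good and $\mathbf p\in\Gamma(\mathbf u_B,\mathbf u_B')$. The box spanned by these three samples contains $B^*$. By Lemma 2(a), its volume is less than $\Lambda/N\le\Lambda v(B^*)$. Each of its sides is thus at most $\Lambda$ times that of $B^*$, so $\mathbf p\in\widehat B$. Since also $B\subseteq H(\mathbf x)\cap K$, we have
$$|\Gamma(\mathbf u_B,\mathbf u_B')|\le\Lambda^{d+2},\qquad|\Gamma(\mathbf u_B)|\le\Lambda^2\ell^{d-1}.$$

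By Proposition 1(b), a run starts with $\mathbf u_B$ and outputs a superset of $S_c\cap B$ with probability at least $N^{-1}\ell^{-(d-1)-o(1)}$. These events are disjoint for different good boxes. By (6), one run outputs a subclass of size at least $k$ whose box contains $\mathbf x$ with probability at least $N^{-1}\ell^{-g+\delta-o(1)}$. Since $s\ge N\ell^{g-o(1)}$, some run does so with probability tending to one. Such a subclass belongs to $\Omega_c$, so the bound also holds for the complete classifier. □

### 4.2. *Evaluation by the Bayes error*

The excess error is
$$R_N-R^*=\sum_c\int_U\Pr\{\mathbf x\text{ is assigned to }c\}\,(f^*-f_c)(\mathbf x)\,d\mathbf x. \tag{7}$$
By Theorem 1, for almost every $\mathbf x$ the probability in (7) tends to zero unless $c$ maximizes $\tau_c(\mathbf x)$. We use this together with dominated convergence in all that follows.

**Theorem 2.** If $0<g\le1$, then $R_N\to R^*$.

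*Proof.* Only $j=0$ occurs in (3). Thus, $\tau_c=g/\ln(1/\eta_c)$, which is strictly increasing in $\eta_c$. Every maximizing class has $f_c=f^*$. □

**Corollary 1.** With $s=\lceil N\ln N\rceil$, the classifier is consistent in every dimension $d\ge2$. With probability tending to one, it also classifies every training sample correctly.

*Proof.* Here $g=1$. Choose $p<1$ larger than all prior probabilities. With probability tending to one, $|S_c|\le pN$ for all $c$. The probability that some sample never starts a run is then at most $Ne^{-s/(pN)}\to0$. A sample that starts a run lies in a box of its own class and, by exclusiveness, in no box of another class. □

When $g>1$, long boxes can affect the decision. As long as only one side can be long, their effect is bounded.

**Theorem 3.** Let $1<g\le2$ and $\beta=1-1/g$. Then
$$\limsup_{N\to\infty}R_N\le R^*+2\sqrt{d\beta R^*}.$$
For each such $d$ and $g$, the constant $2\sqrt{d\beta}$ cannot be reduced, even for two classes.

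*Proof.* Put $\lambda=f/f^*-1$ and let $\nu$ have density $f^*$, so that $R^*=\int\lambda\,d\nu$. Let $E_c$ be the set where $c$ maximizes $\tau_c$ but $f_c<f^*$. Put $E=\bigcup_cE_c$ and $w=\nu(E)$. By (7), $\limsup R_N\le R^*+w$.

At $\mathbf x\in E_c$, comparison with a Bayes class gives $\tau_c\ge g/\ln(1+\lambda)$. The term $j=0$ of $\tau_c$ is strictly smaller than this. The term $j=1$ must therefore reach it, which means
$$1/\eta_{c,1}(\mathbf x)\le(1+\lambda(\mathbf x))^\beta\le1+\beta\lambda(\mathbf x).$$
If also $\lambda(\mathbf x)<t$, then $\mathbf x$ lies in an open axis-parallel segment $I$ with
$$\int_I(f-f_c)\le\beta t\int_If_c. \tag{8}$$

Fix an axis-parallel line $L$, and consider its segments satisfying (8). A compact subset of their union has a minimal finite subcover, in which no point lies in more than two segments. The integral of $f-f_c$ over the union is therefore at most $2\beta t\int_Lf_c$. We integrate over parallel lines and sum over the $d$ directions and the classes. Since $f^*\le f-f_c$ on $E_c$, this gives
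$$\nu(E\cap\{\lambda<t\})\le2d\beta t.$$
Consequently,
$$R^*\ge\int_0^\infty\nu(E\cap\{\lambda\ge t\})\,dt\ge\int_0^{w/(2d\beta)}(w-2d\beta t)\,dt=\frac{w^2}{4d\beta},$$
which proves the bound.

For sharpness, rescale $U$ to $(-3/2,3/2)^d$. Consider the central unit cube and the $2d$ unit cubes sharing a face with it, which we call *arms*. In an arm, let $y\in(0,1)$ be the distance from the central cube. Fix $\alpha>1/\beta$ and let $\varepsilon$ be small. Start with
$$(f_1,f_2)=\begin{cases}(0,1)&\text{in the central cube},\\(\varepsilon,\alpha\varepsilon^2y)&\text{in the arms},\\(0,0)&\text{elsewhere}.\end{cases}$$
Add $\varepsilon^3$ to both functions everywhere and normalize. As $\varepsilon\to0$, the normalizing factor tends to one and $R^*\sim d\alpha\varepsilon^2$.

Let $\mathbf x$ be inside an arm with $y\ge\varepsilon$, and put $p=\varepsilon y$. The segment from $\mathbf x$ to the far face of the central cube gives $1/\eta_{2,1}\le1+p+2\varepsilon^3$. Thus, uniformly in $\mathbf x$,
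$$\tau_2(\mathbf x)\ge(1-o(1))(g-1)/p.$$

Before $\varepsilon^3$ is added, $f_2/f_1=\alpha p$ at $\mathbf x$, and every 1-section through $\mathbf x$ has $\int f_2/\int f_1\ge\alpha p/2$. To see this, note that a section transverse to the arm has ratio $\alpha p$. Along the arm, the mean distance from the central cube over an interval containing $\mathbf x$ is at least $y/2$. Entering the central cube only increases the ratio, and crossing it makes the ratio at least $1/(2\varepsilon)$.

Adding the same constant to both functions preserves these lower bounds, since $\alpha p<1$. As $g\le2$, we obtain
$$\tau_1(\mathbf x)\le(1+o(1))\frac{\max\{g,2(g-1)\}}{\alpha p}=(1+o(1))\frac g{\alpha p}<\tau_2(\mathbf x).$$
The limiting decision at almost all these points is class 2, although they carry class 1 mass $(1-o(1))2d\varepsilon$. Hence,
$$\liminf_{N\to\infty}R_N-R^*\ge\bigl(2\sqrt{d/\alpha}-o(1)\bigr)\sqrt{R^*}.$$
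Letting $\alpha$ decrease to $1/\beta$ completes the proof. □

Once two sides can be long, no comparable bound exists.

**Theorem 4.** Let $g>2$. For every $\varepsilon\in(0,1)$, there are two classes, with densities bounded above and away from zero, for which
$$R^*\le3\varepsilon,\qquad\liminf_{N\to\infty}R_N\ge1-3\varepsilon.$$

*Proof.* Let $0<h<\min\{1/8,\varepsilon/2\}$, and put
$$A=\{\mathbf x\in U:|x_1+x_2-1|<h,\ 1/4<x_1<3/4\},\qquad D=\{\mathbf x\in U:x_1,x_2<1/8\}.$$
Their volumes are $h$ and $1/64$. Take the densities proportional to
$$f_1=h^{-1}\mathbf 1_A+h,\qquad f_2=\varepsilon f_1+64\varepsilon\mathbf 1_D.$$
The total mass is $(1+\varepsilon)(1+h)+\varepsilon\in[1,1+3\varepsilon]$. Always choosing class 1 shows that $R^*\le3\varepsilon$. Since $f_2\ge\varepsilon f_1$ everywhere,
$$\tau_1\le g/\ln(1+\varepsilon).$$

For $\mathbf x\in A$, consider $(0,x_1]\times(0,x_2]$ with the other coordinates fixed. This is a limit of 2-sections through $\mathbf x$. It contains the corresponding section of $D$ and meets $A$ within a triangle of area $2h^2$. On it, $\int f_1\le3h$ and $\int f_2\ge\varepsilon$. Therefore,
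$$\tau_2(\mathbf x)\ge(g-2)/\ln(1+3h/\varepsilon).$$
For sufficiently small $h$, we have $\tau_2>\tau_1$ throughout $A$. After normalization, the class 1 mass of $A$ is at least $1/(1+3\varepsilon)\ge1-3\varepsilon$. □

Table 1 collects these results.

Table 1. Asymptotic error with $s=N(\ln N)^\gamma$ permutations

| Dimension | $0<\gamma\le1$ | $1<\gamma\le2$ | $\gamma>2$, or all subclasses |
|---|---|---|---|
| $d=2$ | $R^*$ | $R^*$ | $R^*$ |
| $d=3$ | $R^*$ | $\le R^*+2\sqrt{3(1-1/\gamma)R^*}$ † | $\le R^*+\sqrt{6R^*}$ † |
| $d\ge4$ | $R^*$ | $\le R^*+2\sqrt{d(1-1/\gamma)R^*}$ † | can be near 1 with $R^*$ near 0 |

† The constant is best possible.

For $d=1$, the subclasses are the maximal runs of equal labels. The complete classifier is then the nearest neighbour rule, which is not consistent in general [4]. Thus, $d=2$ is the only dimension in which the complete classifier is consistent for all distributions satisfying the assumption.

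## 5. EXAMPLES

### 5.1. *Two normal classes*

The first experiment of reference (2) uses two normal classes with identity covariance matrices. After translation, their means are $(m,\dots,m)$ for class 1 and $(-m,\dots,-m)$ for class 2, where $m=2/\sqrt d$. We take equal prior probabilities and allow any $m>0$.

**Corollary 2.** For this problem, $R_N\to R^*$ if and only if $g\le1$. In particular, the complete classifier is inconsistent for every $d\ge3$.

*Proof.* By Theorem 2, only $g>1$ remains. The ratios in (3) are unchanged by the coordinate transformation of Section 2, so we work in $\mathbf R^d$.

For an interval $I\ni t$, the ratio $\int_I\varphi(z+m)\,dz\big/\int_I\varphi(z-m)\,dz$ is a weighted average of the decreasing function $e^{-2mz}$. Its infimum is therefore given by $I=[t,\infty)$ and equals
$$r(t)=\frac{1-\Phi(t+m)}{1-\Phi(t-m)}.$$
We have $r(t)\to1$ as $t\to-\infty$, and $r(t)\sim e^{-2mt}$ as $t\to\infty$. Since both densities are products,
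$$\frac1{\eta_{1,j}(\mathbf x)}-1=\min_{|J|=j}\ \prod_{i\in J}r(x_i)\prod_{i\notin J}e^{-2mx_i},\qquad\eta_{2,j}(\mathbf x)=\eta_{1,j}(-\mathbf x).$$
In particular, $\tau_1$ and $\tau_2$ are continuous.

Take $\mathbf x=((d-1)t,-t,\dots,-t)$, which lies on the Bayes boundary $\sum_ix_i=0$. As $t\to\infty$,
$$1/\eta_{1,j}-1\sim e^{-2mjt}\quad(j\le d-2),\qquad1/\eta_{2,1}-1\sim e^{-2m(d-1)t}.$$
Thus, $\tau_1=O(e^{2m(d-2)t})$, whereas $\tau_2\ge(g-1-o(1))e^{2m(d-1)t}$. For large $t$, we have $\tau_2>\tau_1$ on a ball around $\mathbf x$. On half of that ball, $f_1>f_2$. Equation (7) gives $\liminf R_N>R^*$. □

### 5.2. *A constant noise level*

Suppose that $f^*/f$ equals a constant $\eta^*$, as when two deterministic labels are flipped with a fixed probability. Then $\eta_{c,j}\le\eta^*$ for all $c$ and $j$. If $f_c(\mathbf x)<f^*(\mathbf x)$, every term of $\tau_c(\mathbf x)$ is strictly less than $g/\ln(1/\eta^*)$, the value attained by a Bayes class. The classifier is therefore consistent for every $g>0$. The failures above require a noise level that varies over the feature space.

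## 6. CONCLUSIONS

We determined the asymptotic size of the largest subclass found at a point and deduced three regimes for the error of the subclass classifier. The number of permutations, introduced to control computation time, also controls overfitting. With $N\ln N$ permutations, all training samples are covered, but long boxes are found too rarely to affect the limiting decision. For $d\ge3$, higher powers of $\ln N$ find these boxes and can destroy consistency.

The results are asymptotic in fixed dimension. Since the relevant sizes grow only like $\ln\ln N$, they do not predict error rates for small training sets. Finite-sample bounds, and the effect of reducing the output to a small covering family, remain to be determined.
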